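\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Local Extremes of Regression on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Lip}{\mathop{\mathrm{Lip}}}
\newcommand{\dv}{\mathop{\mathrm{div}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\maketitle

\begin{abstract}
In one dimension, total variation regression estimates the number of local extremes of a signal consistently. We prove that it does so in two dimensions, both for images and for scattered data joined by a Delaunay triangulation. If the critical points of a smooth signal are nondegenerate then, with probability tending to one, the interior local maxima and minima of the estimate correspond one to one with those of the signal. This holds simultaneously for all smoothing parameters between a threshold and a multiple of $\sqrt n$.

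The threshold has order $(\log n)^{3/4}$ for images and $\log n$ for the Delaunay triangulation. Both orders are sharp, since a sufficiently small multiple of either leaves $n^{1-\delta}$ spurious extremes. We also show that the discrepancy principle, with a median estimate of the noise level, selects a parameter in the correct range. The number of local extremes is therefore recovered by a fully automatic procedure.
\end{abstract}

\section{Introduction}
Often the main purpose of estimating a surface is to learn how many bumps it has and where they are. Suppose that we observe
\[
y_i=g(\xi_i)+\eps_i,\qquad i\in\mathcal V,
\]
at $n$ points $\xi_i$ of the unit square, with independent $N(0,\sigma^2)$ errors and $\sigma>0$ fixed. Kovac and Smith (2009) join neighbouring points by a set of edges $\mathcal E$ and estimate $g$ by the minimizer $\hat f$ of
\[
Q(f):=\frac12\sum_{i\in\mathcal V}(f_i-y_i)^2+\lambda\TV(f),\qquad \TV(f):=\sum_{(i,j)\in\mathcal E}|f_j-f_i| .
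\]
In their simulation, with $\lambda$ chosen automatically, $\hat f$ showed the three bumps of the signal and no others, whereas an optimally tuned kernel estimate showed many. We prove that this behaviour of $\hat f$ is general, and we determine how much smoothing it requires.

A \emph{region} of $\hat f$ is a connected component of a set $\{i:\hat f_i=t\}$. It is a \emph{peak} if $\hat f<t$ at every vertex outside it that is adjacent to it, and a \emph{trough} if $\hat f>t$ there. Every peak is counted, however small its height or extent.

\subsection{Motivating examples}
Write $N=\sqrt n$. We treat the two planar graphs used by Kovac and Smith. In the \emph{grid}, the $\xi_i$ are the centres of an $N\times N$ array of pixels, and pixels with a common side are joined. In the \emph{Delaunay graph}, the $\xi_i$ are independent, uniformly distributed and independent of the errors, and $\mathcal E$ is their Delaunay triangulation. The critical amount of smoothing will be
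\[
\tau_n=\begin{cases}\sigma(\log n)^{3/4}&\text{for the grid,}\\ \sigma\log n&\text{for the Delaunay graph.}\end{cases}
\]

\subsection{Review of existing results}
Davies and Kovac (2001) proved that the one-dimensional estimate, the taut string, recovers the number and locations of local extremes when $\lambda$ is a large multiple of $\sqrt n$. The taut string has the fewest extremes of any function in a tube around the data. In the plane this property is lost, because smoothing can cut a narrow ridge and turn one peak into two. Obereder, Scherzer and Kovac (2007) developed bivariate methods with the same aim of few extremes.

H\"utter and Rigollet (2016) bound the squared error on the grid, and Hu, Green and Tibshirani (2022) do so on the Delaunay graph. Chatterjee and Ghoshal (2026) give a pointwise formula on any graph. In continuum models with small noise, Chambolle et al.\ (2017) prove convergence of level lines, and De Castro, Duval and Petit (2023) recover the number of shapes in certain piecewise constant images.

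The closest statistical result is that of Zhang (2026), for grid signals that are constant on rectangles. When $\lambda\ge C\sigma(\log n)^{3/4}$ he bounds the error at each vertex, and shows that its threshold sets have no isolated components inside a square on which the signal is constant. We know of no earlier result that counts the extremes of $\hat f$ for a smooth planar signal. Error bounds alone cannot do this, since a spurious peak may be arbitrarily low.

Our proofs borrow several tools. The exponent $3/4$ comes from Leighton and Shor (1989), in the form given by Ding and Wirth (2023). Braides and Piatnitski (2022) proved that cuts in a Poisson--Delaunay graph approximate Euclidean perimeter. The uniform version that we need is derived by standard methods of first-passage percolation (Talagrand 1995; Howard and Newman 2001). Other sources are credited where they are used.

\section{Number of Local Extremes}

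\subsection{Sufficient condition for recovery}
\begin{theorem}\label{t1}
Let $K\subset(0,1)^2$ be compact and let $g$ be $C^2$ on a neighbourhood of $K$. Suppose that every critical point of $g$ in $K$ is interior to $K$ and has a nonsingular Hessian. For either graph there is a constant $A$ such that, with probability tending to one, the following holds simultaneously for all
\[
A\tau_n\le\lambda\le\sqrt n/A .
\]
The peaks of $\hat f$ that meet $K$ correspond one to one with the local maxima of $g$ in $K$. Each peak lies within distance $A(\lambda/\sqrt n)^{1/3}$ of its maximum, and $|\hat f_i-g(\xi_i)|\le A(\lambda/\sqrt n)^{2/3}$ on it. The same is true of troughs and local minima.
\end{theorem}
All proofs are in the Appendix. At $\lambda=A\tau_n$ the extremes are located to within $n^{-1/6}$, up to a logarithmic factor.

The proof magnifies the picture around a peak until the slope or curvature of $g$ balances the penalty. At this scale every peak occupies a positive area, which we show to be impossible on a slope. Near a saddle or a minimum, a small translation of the peak would lower the objective. Near a maximum, two peaks would produce disjoint convex sets with the same centroid.

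\subsection{Sharpness of the threshold}
\begin{theorem}\label{t2}
Let $g$ be Lipschitz on a nonempty open set $U\subset(0,1)^2$, and let $\delta>0$. For either graph there is $a>0$ such that, with probability tending to one, $\hat f$ has at least $n^{1-\delta}$ peaks and $n^{1-\delta}$ troughs in $U$ for every $0<\lambda\le a\tau_n$.
\end{theorem}
The two thresholds have different causes. On the grid, spurious peaks come from large sets whose boundaries adapt to the noise at many scales. A Delaunay graph also contains rare clusters, with a multiple of $\log n$ vertices, that are attached to the rest by a bounded number of edges.

\section{Automatic Smoothing}
The residual sum of squares $\RSS(\lambda)=\sum_i(y_i-\hat f_i)^2$ is continuous and nondecreasing in $\lambda$. Following Rudin, Osher and Fatemi (1992), Kovac and Smith choose $\hat\lambda$ to solve $\RSS(\hat\lambda)=n\hat\sigma^2$. We take
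\begin{equation}\label{mad}
\hat\sigma=\frac{\mathrm{median}\left(|y_j-y_i|:(i,j)\in\mathcal E\right)}{\sqrt2\,\Phi^{-1}(3/4)},
\end{equation}
where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{t3}
Let $g$ be $C^2$ on a neighbourhood of $[0,1]^2$, with both partial derivatives nonzero at some point of the square. For either graph:
\begin{enumerate}
\item[(a)] If $\hat\sigma$ is given by (\ref{mad}), or $\hat\sigma=\sigma$, then for every $A$ the probability that $\hat\lambda$ exists and $A\tau_n\le\hat\lambda\le\sqrt n/A$ tends to one.
\item[(b)] If $\hat\sigma$ converges in probability to a limit in $(0,\sigma)$, then $\hat\lambda/\tau_n\to0$ in probability.
\end{enumerate}
\end{theorem}
Part (a) rests on a narrow margin. The target $n\hat\sigma^2$ differs from $\sum\eps_i^2$ by $O_P(\sqrt{n\log n})$. We show that, a little above the threshold, the level lines of $\hat f$ still fit enough noise to keep $\RSS$ below $\sum\eps_i^2$ by a multiple of $\sqrt n(\log n)^{0.6}$.

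Theorem~\ref{t1} is simultaneous in $\lambda$, so it applies to $\hat\lambda$.

\begin{corollary}\label{cor}
Under the conditions of Theorems \ref{t1} and \ref{t3}(a), the probability that the automatic estimate has exactly as many peaks and troughs meeting $K$ as $g$ has local maxima and minima in $K$ tends to one. Their locations converge in probability to the true ones.
\end{corollary}

\section{Examples}

\subsection{Image analysis}
Theorem~\ref{t1} assumes nothing about $g$ away from $K$. It therefore counts the extremes inside each smooth part of an image, whatever discontinuities lie elsewhere. It does not cover degenerate critical points, or extremes on a discontinuity or on the boundary of the square.

\subsection{Irregularly-spaced data}
Corollary~\ref{cor} concerns the procedure in Section 4.3 of Kovac and Smith (2009), except that they round $1/\Phi^{-1}(3/4)=1.4826\ldots$ to $1.48$. Asymptotically this rounding matters. It gives $\hat\sigma$ a limit slightly below $\sigma$, so Theorems \ref{t3}(b) and \ref{t2} yield $n^{1-\delta}$ spurious extremes. Rounding upwards or using the exact constant avoids this source of undersmoothing, and Corollary~\ref{cor} applies with the exact constant.

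\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix: Proofs}
Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $\lambda$. Put $g_i=g(\xi_i)$ and $x_i=N\xi_i\in\Omega=[0,N]^2$. For $S\subset\mathcal V$, let $|\partial S|$ be the number of edges leaving $S$, let $e(S,S')$ be the number joining $S$ to $S'$, and let $y(S)$ and $\eps(S)$ denote sums over $S$.

The optimality conditions for $Q$ are
\begin{equation}\label{opt}
\hat f_i=y_i+\lambda\sum_{j\sim i}s_{ij},\qquad s_{ij}=-s_{ji}\in[-1,1],
\end{equation}
with $s_{ij}=\mathrm{sign}(\hat f_j-\hat f_i)$ whenever $\hat f_j\ne\hat f_i$.

\subsection{Geometry of the graphs}
We embed the design in a tessellation of the plane. For the grid we use unit pixels. For the Delaunay graph we add an independent unit Poisson process outside $\Omega$ and take Voronoi cells. The resulting points form a Poisson process conditioned on an event of probability at least $c/N$, so events of Poisson probability $o(1/N)$ may be ignored.

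Cells have \emph{sides} and \emph{corners}. Let $T(p,q)$ be the least number of sides in a path between corners $p$ and $q$, and let $[S]$ be the union of the cells of $S$. Put
\[
\rho=C_0\sqrt{\log n},\qquad\eta=(\log n)^{-10},\qquad b=\lceil(\log n)^B\rceil,
\]
and partition the plane into $b\times b$ squares, called \emph{blocks}.

\begin{lemma}\label{geo}
Let $\phi$ be the $\ell_1$ norm for the grid, and a suitable positive multiple of the Euclidean norm for the Delaunay graph. If $C_0$ and $B$ are large then, with probability tending to one, the following hold in $[-2N,3N]^2$.
\begin{enumerate}
\item[(G1)] Cells have diameter at most $\rho$, discs of radius $\rho$ contain at most $C\rho^2$ points, and blocks contain between $(1-\eta)b^2$ and $(1+\eta)b^2$ points.
\item[(G2)] $|T(p,q)-\phi(p-q)|\le\eta(|p-q|+b)$ for all corners $p,q$.
\item[(G3)] $|\eps(S)|\le C\tau_n|\partial S|$ for every $S\subset\mathcal V$ at distance at least $b$ from $\partial\Omega$.
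\end{enumerate}
\end{lemma}
We prove this in Subsection~\ref{geoproof} and assume (G1)--(G3) until then.

Vertices whose cells share a side are adjacent in the graph. Any other edge is called \emph{exceptional}; by (G1) both its ends are within $2\rho$ of $\partial\Omega$. Away from $\partial\Omega$, therefore, $|\partial S|$ is the number of sides that bound $[S]$. By (G2) a path of $k$ sides has diameter at most $C(k+b)$. Applying this to the outer boundary of a connected set $S$ away from $\partial\Omega$ gives
\begin{equation}\label{diam}
\mathrm{diam}\,[S]\le C(|\partial S|+b).
\end{equation}

Let $\phi^\circ$ be the dual norm, and let $\Per(Z)$ be the $\phi$-perimeter of a planar set $Z$, whose area is $|Z|$. Both norms are invariant under rotation through a right angle, so $\Per(Z)$ is also the $\phi$-length of the boundary.

\begin{lemma}\label{comp}
In (a) and (b), suppose that either $S\subset\mathcal V$ or the support of the test function is at distance at least $b^3$ from $\partial\Omega$.
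\begin{enumerate}
\item[(a)] For a Lipschitz function $\chi$,
\[
\Big|\sum_{i\in S}\chi(x_i)-\int_{[S]}\chi\Big|\le C(\eta\|\chi\|_\infty+b\Lip\chi)\,|[S]|+Cb^2\|\chi\|_\infty|\partial S| .
\]
\item[(b)] For a Lipschitz vector field $z$ with $\phi^\circ(z)\le1$,
\[
\Big|\int_{[S]}\dv z\Big|\le(1+C\eta+Cb^4\Lip z)\,|\partial S| .
\]
\item[(c)] Let $Z\subset[-N,2N]^2$ be bounded by finitely many disjoint, piecewise $C^1$ closed curves. There is a set $Z^\#$ of points of the tessellation that agrees with $Z$ at distance more than $Cb$ from these curves and has the following property. For any set $O$, the number of sides bounding $[Z^\#]$ that meet $O$ is at most $1+C\eta$ times the $\phi$-length of the part of the curves within $Cb$ of $O$.
\end{enumerate}
\end{lemma}

\proof (a) Use (G1) on the blocks inside $[S]$. At most $4|\partial S|$ blocks meet both the boundary of $[S]$ and the support of $\chi$.

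(b) Split the oriented boundary of $[S]$ into closed walks, and cut each walk with at least $b$ sides into pieces with between $b$ and $2b$ sides. Each piece has length at most $b^2$. The flux of $z$ through a piece from $p$ to $q$ is $z(p)\cdot(q-p)^\perp+O(b^4\Lip z)$. By (G2) the first term is at most $1+C\eta$ times the number of sides in the piece, and it vanishes for a short closed walk. Now sum over the pieces that meet the support of $z$.

(c) Discard the curves of $\phi$-length less than $b$, and cut the others into arcs of $\phi$-length between $b$ and $2b$. Move the ends of each arc to the nearest corners and join these by a shortest path. By (G2) the path stays within $Cb$ of the arc, and its number of sides is at most $1+C\eta$ times the $\phi$-length of the arc. Let $Z^\#$ consist of the points with odd total winding number. \qed

Now take a sequence of designs with $n\to\infty$, origins $x_o$ at distance at least $cN$ from $\partial\Omega$, and scales $\ell$ with $c\sqrt N\le\ell=o(N)$. Use the coordinate $u=(x-x_o)/\ell$. We write $S_n\to Z$ if the sets $[S_n]$ are uniformly bounded in this coordinate and converge in measure to $Z$.

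\begin{lemma}\label{gam}
(a) Uniformly bounded sets with $|\partial S_n|=O(\ell)$ have a subsequence along which $S_n\to Z$ and $\Per(Z)\le\liminf|\partial S_n|/\ell$. Along it, $\ell^{-2}\sum_{i\in S_n}G_n(u_i)\to\int_Zq$ whenever $G_n$ converges locally uniformly to a polynomial $q$.

(b) For every bounded $Z$ of finite perimeter there are $S_n\to Z$ with $|\partial S_n|/\ell\to\Per(Z)$.
\end{lemma}

\proof Mollify the indicator of $[S_n]$ at scale $b^5$. This changes it by $O(b^{10}\ell)=o(\ell^2)$ in $L^1$. By Lemma~\ref{comp}(b), applied to mollified vector fields, the result has $\phi$-variation at most $(1+o(1))|\partial S_n|$. Compactness and lower semicontinuity in $BV$, together with Lemma~\ref{comp}(a), give (a). For (b), approximate $Z$ in measure and in perimeter by smooth sets, apply Lemma~\ref{comp}(c), and take a diagonal sequence. \qed

\subsection{Proof of Theorem \ref{t1}}

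\subsubsection{Level sets}
We use the familiar connection between level sets and minimum cuts (Chambolle and Darbon 2009). Fix a level $t$. Summing (\ref{opt}) over $S$ gives
\[
H(S):=\lambda|\partial S|+t|S|-y(S)=\sum_{i\in S}(t-\hat f_i)+\lambda\sum_{i\in S,\ j\notin S,\ j\sim i}(1+s_{ij}).
\]
Let $E=\{\hat f\ge t\}$ and let $Y$ be a union of components of $E$. Since $s_{ij}=-1$ for $i\in E$ and $j\notin E$, we can read off
\begin{align}
&H(Y)\le H(S)&&\text{if }S\cap E\subset Y,\label{min}\\
&H(X)\le2\lambda\,e(X,Y\setminus X)&&\text{if }X\subset Y,\label{cut}\\
&H(R)=0,\quad H(S)\ge H((S\cap E)\setminus R)&&\text{if $R$ is a peak of height }t.\label{peak}
\end{align}

\subsubsection{Magnification}
We show that the conclusion holds, for some $A$ and all large $n$, on every realization satisfying (G1)--(G3). If it did not, there would be a sequence of such realizations with
\[
n\to\infty,\qquad\lambda/\tau_n\to\infty,\qquad\bar r:=(\lambda/N)^{1/3}\to0,
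\]
along which the conclusion fails with constants $A\to\infty$. So it is enough to prove the conclusion, with a bounded constant, along any sequence with these three properties. We pass to subsequences freely. Troughs are handled by changing the sign of $y$.

Choose any vertices $o$ with $\xi_o\in K$. Define $r$ and $\ell$ by
\[
r^2\left(|\nabla g(\xi_o)|+r\right)=\lambda/N,\qquad\ell=Nr,
\]
so that $r\le\bar r$ and $c\sqrt N\le\ell=o(N)$. Let $t=\hat f_o$ and put
\[
G(u)=\frac\ell\lambda\left(g(\xi_o+ru)-g_o\right),\qquad\theta=\frac\ell\lambda(t-g_o).
\]
As $\lambda/\ell=r(|\nabla g(\xi_o)|+r)$, Taylor's theorem shows that $G$ is locally uniformly bounded. By (G3), for sets that are bounded in the coordinate $u$,
\begin{equation}\label{F}
F(S):=\frac{H(S)}{\lambda\ell}=(1+o(1))\frac{|\partial S|}\ell+\frac1{\ell^2}\sum_{i\in S}(\theta-G(u_i)).
\end{equation}

The next lemma is a discrete form of the density estimates for minimal surfaces.

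\begin{lemma}\label{thick}
The sequence $\theta$ is bounded, and the component $Y$ of $E$ that contains $o$ has at least $c\ell^2$ vertices in $\{|u|_\infty\le4\}$.
\end{lemma}

\proof Suppose first that $\theta$ is bounded below. Let $X=Y\cap\{|u|_\infty\le3\}^\#$. Then $e(X,Y\setminus X)=O(\ell)$, so (\ref{cut}) and (\ref{F}) give $|\partial X|=O(\ell)$ and $\theta|X|\le C\ell^2$. We claim that $|X|\ge c\ell^2$, which also bounds $\theta$ above.

Otherwise $|X|=o(\ell^2)$ along a subsequence. A block that contains a vertex of $X$ either lies in $[X]$ or meets its boundary, so there are $o(\ell^2/b^2)$ such blocks. Hence, for some $k\in[1,2]$, only $o(\ell/b)$ of them are within distance $b$ of the contour $|u|_\infty=k$. By Lemma~\ref{comp}(c), the vertices of each of these blocks lie in a set of diameter $O(b)$ with $O(b)$ boundary edges. Let $W$ be the union of these sets and the vertices with $|u|_\infty\le k$, and let $X'=Y\cap W$.

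Every edge from $X'$ to $Y\setminus X'$ leaves one of the small sets, so $e(X',Y\setminus X')=o(\ell)$. Now (\ref{cut}) and (\ref{F}) give $|\partial X'|=o(\ell)$. By (\ref{diam}), the component of $X'$ that contains $o$ has diameter $o(\ell)$. Since $Y$ is connected, this component is all of $Y$. Applying (\ref{cut}) to $Y$ itself,
\[
|\partial Y|\le C|Y|/\ell\le C(|\partial Y|+b)^2/\ell .
\]
This is impossible, because $1\le|\partial Y|=o(\ell)$ and $b^2=o(\ell)$. The claim follows.

Finally, if $\theta\to-\infty$ along a subsequence, what we have just proved gives a contradiction when applied to $-y$. \qed

The vertices $o$ were arbitrary, and $\lambda/\ell=\bar r^{3/2}(|\nabla g(\xi_o)|+r)^{1/2}$. Therefore
\begin{equation}\label{sup}
|\hat f_i-g_i|\le C\bar r^{3/2}\left(|\nabla g(\xi_i)|+\bar r\right)^{1/2}\qquad\text{for all }\xi_i\in K.
\end{equation}

\subsubsection{No peak on a slope}
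Suppose that $o$ belongs to a peak and $|\nabla g(\xi_o)|/r\to\infty$. Then $G$ converges to a nonconstant linear function $q$, and we may assume that $\theta$ converges; we denote its limit by $\theta$ too.

Let $W=u_0+k\{\phi^\circ\le1\}$ be a set on which $\theta-q>2/k$. Taking $k$ large, we see that the interiors of such sets cover the half-plane $\{q<\theta\}$. The divergence theorem for the field $(u-u_0)/k$ gives $\Per(Z)\ge2|Z|/k$ for $Z\subset W$, with equality for $Z=W$.

Take $W_n\to W$ as in Lemma~\ref{gam}(b). By (\ref{cut}) the sets $E\cap W_n$ have $O(\ell)$ boundary edges, so we may assume that $E\cap W_n\to X$. By (\ref{min}) we have $F(E)\le F(E\setminus W_n)$, and every graph satisfies
\[
|\partial(E\setminus W_n)|+|\partial(W_n\setminus E)|\le|\partial E|+|\partial W_n| .
\]
Combining these inequalities and passing to the limit,
\[
\int_X(\theta-q)\le\Per(W)-\Per(W\setminus X)\le2|X|/k .
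\]
Hence $|X|=0$.

So $\{\hat f\ge t\}$ has $o(\ell^2)$ vertices in any compact subset of $\{q<\theta\}$. By symmetry $\{\hat f\le t\}$ has $o(\ell^2)$ vertices in any compact subset of $\{q>\theta\}$. The peak lies in both sets, so it has $o(\ell^2)$ vertices in any bounded set. This contradicts Lemma~\ref{thick}.

Thus $|\nabla g(\xi_o)|\le Cr\le C\bar r$ at every vertex in $K$ that belongs to a peak. By nondegeneracy such a vertex is within $C\bar r$ of one of the finitely many critical points. Peaks are connected and the critical points are interior to $K$, so every peak that meets $K$ lies within $C\bar r$ of a single critical point. The bound on its height follows from (\ref{sup}).

\subsubsection{No peak at a saddle or a minimum}
From now on we magnify about a critical point $\xi_*$, with $r=\bar r$, $\ell=N\bar r$ and $g(\xi_*)$ in place of $g_o$. Then (\ref{F}) still holds, and $G$ converges to $q(u)=\frac12u^\top\nabla^2g(\xi_*)u$.

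Let $R_n$ be a peak near $\xi_*$ and let $t$ be its height. By the previous step and Lemma~\ref{thick}, $R_n$ is bounded in the coordinate $u$, it has at least $c\ell^2$ vertices, and we may assume that $\theta$ converges. Put
\[
\mathcal F(Z)=\Per(Z)+\int_Z(\theta-q).
\]
Since $F(R_n)=0$, Lemma~\ref{gam} gives $R_n\to R$ with $|R|>0$ and $\mathcal F(R)\le0$. The isoperimetric inequality shows that, within a fixed bounded set,
\begin{equation}\label{small}
\mathcal F(D)\ge c|D|^{1/2}-C|D|\ge0\qquad\text{if $|D|$ is small.}
\end{equation}

For a vector $w$, take $S_n\to R+w$ as in Lemma~\ref{gam}(b). By (\ref{peak}), the sets $(S_n\cap E)\setminus R_n$ have $O(\ell)$ boundary edges. They converge along a subsequence to some $D\subset(R+w)\setminus R$ with $\mathcal F(D)\le\mathcal F(R+w)$. For small $w$, (\ref{small}) now gives $\mathcal F(R+w)\ge0\ge\mathcal F(R)$. Thus $w\mapsto\int_Rq(u+w)\,du$ has a local maximum at zero. Its Hessian is $|R|\nabla^2g(\xi_*)$, which is nonsingular, so $\xi_*$ is a local maximum of $g$.

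\subsubsection{Exactly one peak at a maximum}
Let $q$ be negative definite. By (\ref{sup}), locally uniformly in $u$,
\begin{equation}\label{env}
\left|\frac{\hat f_i-g(\xi_*)}{\bar r^2}-q(u_i)\right|\le C(1+|u_i|)^{1/2}+o(1).
\end{equation}
For large $M$, then, $\hat f$ is smaller throughout $M\le|u|\le M+1$ than at the vertex nearest to $\xi_*$. So there is a peak in $|u|<M$.

For uniqueness we need a fact about the limit problem. A set of finite perimeter is \emph{indecomposable} if it cannot be split into two parts of positive area whose perimeters add up to its own. Any set of finite perimeter is a countable disjoint union of maximal indecomposable components, whose perimeters add. In the plane, each bounded component is enclosed by a rectifiable Jordan curve that lies, up to zero length, in its essential boundary (Ambrosio et al.\ 2001). The convexity step below is in the spirit of McCann (1998).

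\begin{lemma}\label{cvx}
If $q$ is negative definite and $Z$ minimises $\mathcal F$ among bounded sets, then $Z$ is indecomposable.
\end{lemma}

\proof Intersection with a convex set does not increase perimeter, so $Z\subset\{q\ge\theta\}$ up to a null set. Let $Y$ be a component, let $Z'=Z\setminus Y$, and let $Y^*$ be the convex hull of the curve that encloses $Y$. Then $Y\subset Y^*\subset\{q\ge\theta\}$ and $\Per(Y^*)\le\Per(Y)$. Hence
\[
\Per(Z\cup Y^*)\le\Per(Z')+\Per(Y^*)\le\Per(Z).
\]
Minimality forces $Y^*\subset Z$. As $Y$ is maximal, $Y=Y^*$ is convex.

For small $w$, submodularity of perimeter, minimality and (\ref{small}) give
\begin{align*}
\mathcal F(Y+w)+\mathcal F(Z')&\ge\mathcal F((Y+w)\cup Z')+\mathcal F((Y+w)\cap Z')\\
&\ge\mathcal F(Z)=\mathcal F(Y)+\mathcal F(Z').
\end{align*}
Therefore $\int_Y\nabla q=0$, and the centroid of $Y$ is the origin. A convex body contains a neighbourhood of its centroid, so there is at most one component. \qed

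Suppose that there are two peaks $R_n,R_n'$ near $\xi_*$, with heights $t\le t'$. By (\ref{env}) there is $M$ such that, for each fixed $M'>M$, the set $E$ eventually has no vertex with $M\le|u|\le M'$. Then $E_n=E\cap\{|u|<M\}$ is a union of components of $E$ and contains both peaks. By (\ref{min}) it minimises $F$ among sets in $|u|\le M'$. Also $F(E_n)=F(R_n)+F(E_n\setminus R_n)$.

By Lemma~\ref{gam} we may assume that $E_n\to Z$ and $R_n\to R$. The same lemma shows that $Z$ minimises $\mathcal F$ among bounded sets, and that
\[
\mathcal F(R)+\mathcal F(Z\setminus R)\le\liminf F(E_n)\le\mathcal F(Z).
\]
Hence $\Per(R)+\Per(Z\setminus R)=\Per(Z)$. Both parts have positive area, since $R_n'\subset E_n\setminus R_n$. This contradicts Lemma~\ref{cvx} and completes the proof of Theorem~\ref{t1}.

\subsection{Proof of Theorem \ref{t2}}
It suffices to find peaks, and we may assume $\delta<1/2$. We show that $\hat f$ is high at some vertex and low on a barrier around it. For the first part, (\ref{opt}) gives
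\begin{equation}\label{drop}
\max_{i\in S}\hat f_i\ge\frac{y(S)-\lambda|\partial S|}{|S|}.
\end{equation}
For the second we use a propagation argument of a standard type; compare Zhang (2026).

\begin{lemma}\label{loc}
Let $B_k$ be the graph ball of radius $k$ about $o$. Suppose that its vertices have degree at most $\Delta$ and that $0<2\log|B_k|\le k$. Put $\omega=4\lambda\Delta k^{-1}\log|B_k|$. If $f$ and $f'$ satisfy (\ref{opt}) on $B_k$, with data $y$ and $y'$, then
\[
\text{(a)}\ \ f_o-f_o'\le\max_{B_k}(y-y')+\omega,\qquad
\text{(b)}\ \ f_o\le\max_{\emptyset\ne S\subset B_k}\frac{y(S)-\lambda|\partial S|}{|S|}+\omega .
\]
\end{lemma}

\proof Let $X$ be the set of vertices at which $f-f'$, respectively $f$, exceeds the right-hand side, and let $X_m=X\cap B_m$. For $m<k$, summing (\ref{opt}) over $X_m$ bounds $\omega|X_m|$ by $\lambda\sum(s_{ij}-s_{ij}')$ in case (a) and by $\lambda\sum(s_{ij}+1)$ in case (b). The sums are over edges from $i\in X_m$ to $j\notin X_m$. Each term is at most $2$, and is nonpositive if $j\notin X$. Hence $\omega|X_m|\le2\lambda\Delta(|X_{m+1}|-|X_m|)$. If $o\in X$ this gives $|X_k|\ge(1+\omega/(2\lambda\Delta))^k>|B_k|$, which is absurd. \qed

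\subsubsection{The grid}
Let $L=\lfloor n^{\delta/4}\rfloor$ and $\Lambda_k=[-k,k]^2\cap\mathbb Z^2$. Fix $0<\lambda\le a\tau_n+1/L$, and let $v^k$ be the estimate on $\Lambda_k$ when the data are pure noise. By Lemma~\ref{loc}(a), $v^k$ converges at every vertex to a field $v$, and
\[
|v-v^{5L}|\le\omega:=C(\log n)^2/L\qquad\text{on }\Lambda_{3L+1}.
\]
The same lemma shows that $v$ is nondecreasing in each $\eps_i$ and commutes with the symmetries of $\mathbb Z^2$. It is also an odd function of $\eps$.

Call an edge open if $v>0$ at both ends. This bond percolation is invariant, and it is positively associated by Harris's inequality. A horizontal crossing of a square on which $v>0$ and a vertical crossing on which $v<0$ are disjoint events of equal probability. So a square has a dual crossing with probability at least $1/2$.

Theorem 1 of K\"ohler-Schindler and Tassion (2023) applies to every invariant, positively associated bond percolation, and hence to the dual process. It bounds the probability of crossing a rectangle the long way from below by an increasing homeomorphism of $[0,1]$, depending only on the aspect ratio, evaluated at the probability of crossing it the short way. By positive association, a dual circuit therefore surrounds $\Lambda_L$ inside $\Lambda_{3L}$ with probability at least a universal $c_0>0$. Thus, with at least this probability:
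\begin{enumerate}
\item[(i)] no path on which $v^{5L}>\omega$ leads from $\Lambda_L$ to the outside of $\Lambda_{3L}$.
\end{enumerate}

Theorem 1.6 of Ding and Wirth (2023) gives $\mathbb E\max_{S\subset\Lambda_m}\eps(S)/|\partial S|\ge c\sigma(\log m)^{3/4}$. This maximum is a $1/4$-Lipschitz function of $\eps$. Take $m=\lfloor L^{1/4}\rfloor$ and $a$ small. By Gaussian concentration, with probability tending to one:
\begin{enumerate}
\item[(ii)] some nonempty $S\subset\Lambda_m$ has $\eps(S)\ge2a\tau_n|\partial S|$.
\end{enumerate}
Both events depend only on the noise in $\Lambda_{5L}$.

Place $\Lambda_{5L}$ in the part of the grid that lies in $U$. On it, $g$ is within $CL/N\le C/L$ of a constant $g_0$. If $|\lambda'-\lambda|\le1/L$, the estimate with parameter $\lambda'$ satisfies (\ref{opt}) with parameter $\lambda$ for data that are changed by at most $4/L$. By Lemma~\ref{loc}(a), it is therefore within $C\omega$ of $g_0+v^{5L}$ on $\Lambda_{3L+1}$. By (ii) and (\ref{drop}) it exceeds $g_0+L^{-1/2}$ somewhere in $\Lambda_m$. Since $L^{-1/2}\gg\omega$, (i) confines the component of that vertex in $\{\hat f>g_0+L^{-1/2}\}$ to $\Lambda_{3L}$. This component contains a peak.

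There are $cn^{1-\delta/2}$ disjoint boxes, and they succeed independently with probability at least $c_0/2$. Chernoff's bound, and a union bound over the multiples $\lambda$ of $1/L$, complete the proof for the grid.

\subsubsection{The Delaunay graph}
Pack $NU$ with $cn/D^2$ disjoint discs of radius $D=(\log n)^5$. On each, $g$ is within $o(1)$ of a constant $g_0$. Let $R^2=a'\log n$, where $a'$ is small, and measure distances from the centre of a disc.

Place 100 unit discs at equal intervals around each of the circles of radii $R$ and $2R$. Say that there is an \emph{island} if each unit disc contains exactly one point, there are between $R^2/2$ and $R^2$ points within radius $R/2$, and there are no other points within radius $3R$. For a Poisson process this has probability at least $e^{-CR^2}$, independently in different discs.

Each of the two circles then meets only the cells of its own 100 points. Let $S$ consist of the central points and the points on the inner circle. Cells are connected, so every edge leaving $S$ joins a point on the inner circle to one on the outer circle. Hence $|\partial S|\le10^4$. By planarity $S$ contains a vertex $i$ of degree at most $7$.

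Now condition on the design, and consider the annulus between radii $D/4$ and $D$. There are at most $2^{k+p}$ connected sets with $k$ vertices and $p$ boundary edges through a given vertex. Indeed, in bond percolation with parameter $1/2$, each is the cluster of that vertex with probability at least $2^{-k-p}$. A Gaussian union bound shows that, with probability at least $1/2$, all vertices $j$ and connected sets $X$ in the annulus satisfy
\[
\eps_j\le C_1\sigma\sqrt{\log\log n},\qquad\eps(X)\le C_1\sigma(|X|+|\partial X|+\log\log n).
\]
Independently, with probability at least $e^{-CR^2}$,
\[
\eps(S)\ge(C_1+3)\sigma|S|,\qquad\eps_i\ge\sigma(\log n)^{1/4},
\]
because these two increasing events are positively correlated.

Assume that all these events occur, and let $\lambda\le a\tau_n$ with $a=a'/(2\cdot10^4)$. The vertices at radii between $D/2$ and $D/2+2\rho$ form a barrier. Apply Lemma~\ref{loc}(b) to them with $k=\lceil(\log n)^3\rceil$ and $\Delta=C\rho^2$, so that $\omega=o(1)$. There are two cases.
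\begin{itemize}
\item If $\lambda\ge2C_1\sigma\log\log n$, then $\eps(X)-\lambda|\partial X|\le C_1\sigma|X|$ for every $X$ in the annulus. So $\hat f-g_0\le C_1\sigma+o(1)$ on the barrier, while (\ref{drop}) gives $\max_S\hat f-g_0\ge(C_1+2)\sigma-o(1)$.
\item Otherwise $\hat f-g_0\le C\sqrt{\log\log n}$ on the barrier, while $\hat f_i-g_0\ge\sigma(\log n)^{1/4}-7\lambda-o(1)$, which is larger.
\end{itemize}
In both cases there is a peak inside the barrier. Choose $a'$ so that $e^{-CR^2}\ge n^{-\delta/4}$. Chernoff's bound, applied first to the islands and then to the noise, gives at least $n^{1-\delta}$ successful discs.

\subsection{Proof of Theorem \ref{t3}}

\subsubsection{The variance estimate}
By (G1) and planarity there are $O(N\rho)$ exceptional edges. On every other edge $|g_i-g_j|\le C\rho/N$, and each such edge meets $O(\rho^2)$ others of its kind. Given the design, the proportion of edges with $|y_j-y_i|\le s$ is therefore $2\Phi(s/(\sqrt2\sigma))-1+O_P(\rho/N)$, with a bound that is uniform in $s$. It follows that $\hat\sigma=\sigma+O_P(\rho/N)$. For both choices in part (a), then,
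\begin{equation}\label{var}
n\hat\sigma^2=\|\eps\|^2+O_P(N\sqrt{\log n}).
\end{equation}

\subsubsection{A lower bound for the total variation}
Let $\beta=(\log n)^{-2}$. Let $z$ be a smooth field on the unit square that vanishes within $\beta$ of its boundary, with $\phi^\circ(z)\le1$ and with first and second derivatives bounded by $C/\beta$ and $C/\beta^2$. Put $\chi_i=-N^{-1}\dv z(\xi_i)$. Parts (a) and (b) of Lemma~\ref{comp} give, for every $S\subset\mathcal V$,
\[
\Big|\sum_{i\in S}\chi_i\Big|\le(1+C\eta)|\partial S|+C\eta N/\beta,\qquad
\langle\chi,g\rangle=N\int z\cdot\nabla g+O(\eta N/\beta).
\]
With probability tending to one, $\max|\hat f_i|\le\max|y_i|\le C\sqrt{\log n}$. Integrating the first inequality over the level sets of $\hat f$, we obtain
\begin{equation}\label{low}
(1+C\eta)\TV(\hat f)\ge N\int z\cdot\nabla g+\langle\chi,\hat f-g\rangle-N(\log n)^{-7}.
\end{equation}

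\subsubsection{Upper bounds for the smoothing parameter}
Let $\lambda\ge a\tau_n$ be deterministic, for any fixed $a>0$. From $Q(\hat f)\le Q(0)$ we get $\|\hat f\|^2=O_P(n)$ and $\TV(\hat f)=O_P(n/\lambda)$. Order the vertices by depth-first search. The variation of $\hat f$ along this order is at most $2\TV(\hat f)$ (Madrid Padilla et al.\ 2018). If $\Pi$ averages over consecutive groups of $m=\lceil(\log n)^{1/8}\rceil$ vertices, then
\[
|\langle\eps,\hat f\rangle|\le\|\Pi\eps\|\,\|\hat f\|+2m\|\eps\|_\infty\TV(\hat f)=o_P(n).
\]
Hence
\begin{equation}\label{rss}
\RSS(\lambda)=n\sigma^2+\|\hat f-g\|^2+o_P(n).
\end{equation}
Taking $\lambda=a\tau_n$ proves part (b).

For part (a), take $\lambda=N/A$ and consider the event $\RSS(\lambda)\le n\hat\sigma^2$. On it, (\ref{var}) and (\ref{rss}) give $\|\hat f-g\|^2=o_P(n)$. By (\ref{opt}), $\lambda\TV(\hat f)=\langle y-\hat f,\hat f\rangle=o_P(n)$, so $\TV(\hat f)=o_P(N)$. But a fixed $z$ with $\int z\cdot\nabla g>0$ has $\|\chi\|=O(1)$, and then (\ref{low}) gives $\TV(\hat f)\ge cN-o_P(N)$. So the event has probability tending to zero. Off it, $\hat\lambda$ exists and is less than $N/A$.

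\subsubsection{Lower bound for the smoothing parameter}
Let $\lambda=(\log n)^{1.1}$, which eventually exceeds $A\tau_n$. By (\ref{var}) it remains to prove that, with probability tending to one,
\begin{equation}\label{goal}
\RSS(\lambda)\le\|\eps\|^2-cN(\log n)^{0.6}.
\end{equation}

Put $I=\int_{[0,1]^2}\phi(\nabla g)$. Take a measurable field $z_0$ with $\phi^\circ(z_0)\le1$ and $z_0\cdot\nabla g=\phi(\nabla g)$. Set it to zero within $2\beta$ of the boundary and mollify it at scale $\beta$. The resulting $z$ has $\int z\cdot\nabla g\ge I-C\beta$. By (\ref{opt}), $|\langle\chi,\hat f-g\rangle|\le|\langle\chi,\eps\rangle|+\lambda\TV(\chi)$, which is bounded in probability by a power of $\log n$. Thus (\ref{low}) gives
\begin{equation}\label{tvlow}
\TV(\hat f)\ge N(I-C\beta).
\end{equation}
We now construct a competitor that has almost this total variation and is correlated with the noise.

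\emph{Level lines.} Add a constant to make $g$ positive, and extend it to a nonnegative $C^2$ function supported in $(-1/2,3/2)^2$. Regard it as a function of $x=N\xi$. Let $h=N^{-2/3}$ and $t_k=t_0+kh$ for $k\ge0$. By Sard's theorem and the coarea formula, we can choose $t_0\in(0,h)$ so that all $t_k$ are regular values and
\[
h\sum_k\left(\phi\text{-length of $\{g=t_k\}$ within $Cb$ of }\Omega\right)\le NI+Cb .
\]

Consider a small rectangle in the interior of $\Omega$ on which both partial derivatives are nonzero. For at least $c/h$ values of $k$, the level line crosses this rectangle as the graph of a function $\gamma_k$. These graphs lie over a common interval $\mathcal I$ of length $cN$, stay at distance $cN$ from the top and bottom of the rectangle, and satisfy $c\le|\gamma_k'|\le C$ and $|\gamma_k''|\le C/N$. We will replace $\gamma_k$ by $\gamma_k+\psi$, where $\psi$ vanishes at the ends of $\mathcal I$.

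For both norms, when $c\le|p|\le C$ and $s$ is arbitrary,
\[
\phi(1,p+s)\le\phi(1,p)+s\,\partial_2\phi(1,p)+Cs^2 .
\]
Integrating the linear term by parts, we see that the replacement increases the $\phi$-length by at most $C\|\psi\|_\infty+C\int\psi'^2$.

\emph{Perturbations.} We use a multiscale construction of the kind introduced for matching problems (Leighton and Shor 1989; Talagrand 2014). Let $M$ be a large even constant, and put
\[
\kappa=(\log n)^{-0.8},\qquad J=\left\lfloor\frac{\log N}{6\log M}\right\rfloor .
\]
For $1\le j\le J$, divide $\mathcal I$ into $m_j=\lceil N^{2/3}\rceil M^j$ intervals of equal length $w_j$. By the Varshamov--Gilbert bound there are $e^{cm_j}$ subsets of these intervals, any two of which differ in at least $m_j/4$ places. Let $\psi_j$ be a tent with slopes $\pm\kappa$ on each interval of one such subset, and zero elsewhere. Let $\psi=\sum_j\psi_j$.

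The derivatives $\psi_j'$ are orthogonal, so $\int\psi'^2\le CNJ\kappa^2$. Also $\|\psi\|_\infty\le CN^{1/3}$. Two different choices of $\psi_j$ are at $L^1$ distance at least $c\kappa w_jN$, whereas $\|\sum_{i>j}\psi_i\|_1\le C\kappa w_jN/M$.

Let $S_{k,\psi}\subset\mathcal V$ be obtained by applying Lemma~\ref{comp}(c) to the perturbed set $\{g>t_k\}$, using the same paths away from the graph of $\gamma_k$ for every $\psi$. By (G1),
\[
|S_{k,\psi}\,\triangle\,S_{k,\tilde\psi}|=(1+O(\eta))\|\psi-\tilde\psi\|_1+O(bN).
\]
The last term is negligible at every scale, because $w_J\ge cN^{1/6}$.

We use the following form of Sudakov's inequality (Talagrand 2014, Proposition 2.4.9). Suppose that $m$ indices of a centred Gaussian process are at mutual $L^2$ distance at least $d$, and that each has a finite set of indices within distance $d'$ of it. Then the expected maximum over the union of these sets exceeds the least of the expected maxima over the individual sets by at least $(cd-Cd')\sqrt{\log m}$.

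Apply this to the process $\eps(S_{k,\psi})$ at each scale $j$, with the coarser choices fixed. Here $d^2=c\kappa w_jN$ and $d'^2=Cd^2/M$. For large $M$, each scale contributes at least $c\sqrt{\kappa w_jNm_j}\ge cN\sqrt\kappa$. Therefore, given the design,
\[
\mathbb E\max_\psi\eps(S_{k,\psi})\ge cNJ\sqrt\kappa\ge cN(\log n)^{0.6}.
\]

\emph{The competitor.} Let $f=h\sum_k1_{S_k}$. Here $S_k=S_{k,\psi}$ for the best $\psi$ at each of the $c/h$ chosen levels, and $S_k=\mathcal V\cap\{g>t_k\}^\#$ at the others. Every possible choice of perturbations gives $\|f-g\|_\infty\le CN^{-2/3}$, and so $\|f-g\|\le CN^{1/3}$. Thus $\langle\eps,f-g\rangle$ is a maximum of linear functions of $\eps$ with Lipschitz constant $CN^{1/3}$. By Gaussian concentration, with probability tending to one,
\begin{equation}\label{gain}
\langle\eps,f-g\rangle\ge cN(\log n)^{0.6}.
\end{equation}

By Lemma~\ref{comp}(c), the edges that are not exceptional contribute at most $N(I+C\eta+CJ\kappa^2)$ to $\TV(f)$. An exceptional edge of length $l$ contributes at most $Cl/N+CN^{-2/3}$, so we must bound these lengths.

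With probability tending to one, every rectangle in $\Omega$ of area $C\log n$ contains a design point (Haussler and Welzl 1987). One of the two half-discs that have a given Delaunay edge as diameter is empty. If $l\ge1$ and one end of the edge is at distance at least $N^{-1/2}$ from $\partial\Omega$, this half-disc contains a rectangle in $\Omega$ with sides $l/2$ and $N^{-1/2}/4$. Hence $l\le C\sqrt N\log n$. Only $O_P(\sqrt N)$ points are closer to $\partial\Omega$, and by planarity they span $O_P(\sqrt N)$ edges. The $O(N\rho)$ exceptional edges therefore contribute $O_P(N^{2/3})$ in all.

With (\ref{tvlow}) we conclude that $\TV(f)-\TV(\hat f)\le CN(\log n)^{-0.6}$. Finally, $Q(\hat f)\le Q(f)$ says that
\[
\RSS(\lambda)\le\|\eps\|^2-2\langle\eps,f-g\rangle+\|f-g\|^2+2\lambda\left(\TV(f)-\TV(\hat f)\right).
\]
The last two terms are $O(N(\log n)^{0.5})$, so (\ref{gain}) proves (\ref{goal}) and Theorem~\ref{t3}.

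\subsection{Proof of Lemma \ref{geo}}\label{geoproof}
For the grid, (G1) and (G2) are immediate. Proposition 2.2 and equation (11) of Ding and Wirth (2023) give (G3) for connected sets, and we sum over components. For the Delaunay graph, (G1) follows from Poisson tail bounds and a union bound.

\subsubsection{Distances between corners}
Consider a unit Poisson process, and extend $T$ to arbitrary points by using the nearest corners. Let $m(r)$ be a median of $T(0,x)$ for $|x|=r$. We first show that
\begin{equation}\label{conc}
\Pr\left(|T(0,x)-m(r)|>r^{3/5}\right)\le Ce^{-r^c}.
\end{equation}

Tile the plane by squares of side $L=r^{1/100}$, and condition each to contain between $1$ and $2L^2$ points. The squares remain independent, and cells have diameter $O(L)$. Corners at distance $d$ are then joined by a path of at most
\begin{equation}\label{crude}
CL(d+L)
\end{equation}
sides. To see this, follow the boundaries of the cells that meet the segment between them, and count their sides by planarity. In particular, a shortest path from $0$ to $x$ has $O(Lr)$ sides. So $T(0,x)$ depends only on the squares within distance $r^2$, and the conditioning changes its law by at most $Cr^4e^{-cL^2}$ in total variation.

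Changing a square alters the tessellation only within distance $CL$ of it. There are $O(Lr)$ squares this close to a given shortest path. If $k$ of them are changed, together with any others, we can reroute the path between its first and last visits to their neighbourhoods. By (\ref{crude}) this costs at most $CL^2k$ sides.

Talagrand's (1995) convex distance inequality concerns a function of independent coordinates that satisfies $T(\omega')\le T(\omega)+\sum_ja_j(\omega)1\{\omega_j\ne\omega'_j\}$ with $\sum_ja_j^2\le V$. Such a function deviates from its median by more than $s$ with probability at most $4e^{-s^2/(4V)}$. Here $V=CL^5r$, and (\ref{conc}) follows.

Next, for large $r$ and $\sqrt r\le s\le r$,
\[
|m(r+s)-m(r)-m(s)|\le Cr^{3/5}.
\]
The upper bound for $m(r+s)$ follows from the triangle inequality and (\ref{conc}). For the lower bound let $|x|=r+s$. A shortest path from $0$ to $x$ leaves the disc of radius $r$ about $0$ before it last enters the disc of radius $s$ about $x$. Apply (\ref{conc}) simultaneously to $O(r)$ points at unit spacing on the two circles, and use (\ref{crude}) to connect the crossings to these points.

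It follows that $2^{-k}m(2^kr)$ converges to a limit within $Cr^{3/5}$ of $m(r)$ for large $r$. The limit is a nonnegative additive function of $r$, so it equals $\mu r$ for some finite $\mu$. Under the conditioning every side has length $O(L)$, so $m(r)\ge cr^{0.99}$ and $\mu>0$. We take $\phi=\mu|\cdot|$.

For large $B$, (\ref{conc}) holds simultaneously for all pairs of integer points of $[-2N,3N]^2$ at distance at least $\sqrt b$, except with probability $o(1/N)$. Shorter distances, and the passage from integer points to corners, are covered by (\ref{crude}) with $\rho$ in place of $L$. This proves (G2).

\subsubsection{Sums of the noise}
Fix a design satisfying (G1) and (G2). Three sides meet at each corner, so the boundary of $[S]$ consists of disjoint cycles. The indicator of $S$ is a signed sum of the indicators of their interiors. We may therefore assume that $S$ is the interior of one cycle with $p\le3n$ sides. There are at most $Cn2^p$ such cycles.

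A path of $k$ sides has diameter at most $r_k=Cka_k$, where $a_k=\rho$ for $k\le b$ and $a_k=1$ for $k>b$. Let $k=1,2,4,\ldots$, stopping at the first value $k\ge p$. Record every $k$th corner of the cycle, round these corners to a square lattice of mesh $r_k$, and join them to form a closed polygon. Let $S_k$ be the set of vertices with odd winding number. For the last value of $k$ the polygon is a point and $S_k$ is empty.

There are at most $CnC^{p/k}$ possible polygons. The set $S_k\,\triangle\,S$ is covered by $\lceil p/k\rceil$ discs of radius $Cr_k$, so it has at most $Cpka_k^2$ vertices. Apply a Gaussian union bound to all the increments $\eps(S)-\eps(S_1)$ and $\eps(S_k)-\eps(S_{2k})$, for all $p$ and $k$. With probability tending to one,
\begin{align*}
|\eps(S)|&\le C\sigma\sum_ka_k\sqrt{pk}\,\sqrt{p/k+\log n}\\
&\le C\sigma p\sum_ka_k+C\sigma\rho\sqrt{\log n}\sum_k\sqrt{pk}\\
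&\le C\sigma p\left(\rho\log b+\log n+\rho\sqrt{\log n}\right)\le C\sigma p\log n .
\end{align*}
This proves (G3).

\section*{References}
\begin{description}
\item Ambrosio, L., Caselles, V., Masnou, S., and Morel, J.-M. (2001), ``Connected Components of Sets of Finite Perimeter and Applications to Image Processing,'' \emph{Journal of the European Mathematical Society}, \textbf{3}, 39--92.
\item Braides, A., and Piatnitski, A. (2022), ``Homogenization of Ferromagnetic Energies on Poisson Random Sets in the Plane,'' \emph{Archive for Rational Mechanics and Analysis}, \textbf{243}, 433--458.
\item Chambolle, A., and Darbon, J. (2009), ``On Total Variation Minimization and Surface Evolution Using Parametric Maximum Flows,'' \emph{International Journal of Computer Vision}, \textbf{84}, 288--307.
\item Chambolle, A., Duval, V., Peyr\'e, G., and Poon, C. (2017), ``Geometric Properties of Solutions to the Total Variation Denoising Problem,'' \emph{Inverse Problems}, \textbf{33}, 015002.
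\item Chatterjee, S., and Ghoshal, D. (2026), ``Pointwise Minmax Representations for Total Variation Denoising on Graphs,'' arXiv:2611.25287.
\item Davies, P. L., and Kovac, A. (2001), ``Local Extremes, Runs, Strings and Multiresolution,'' \emph{The Annals of Statistics}, \textbf{29}, 1--65.
\item De Castro, Y., Duval, V., and Petit, R. (2023), ``Exact Recovery of the Support of Piecewise Constant Images via Total Variation Regularization,'' arXiv:2307.03709.
\item Ding, J., and Wirth, M. (2023), ``Correlation Length of the Two-Dimensional Random Field Ising Model via Greedy Lattice Animal,'' \emph{Duke Mathematical Journal}, \textbf{172}. Numbering as in arXiv:2011.08768.
\item Haussler, D., and Welzl, E. (1987), ``$\eps$-Nets and Simplex Range Queries,'' \emph{Discrete and Computational Geometry}, \textbf{2}, 127--151.
\item Howard, C. D., and Newman, C. M. (2001), ``Geodesics and Spanning Trees for Euclidean First-Passage Percolation,'' \emph{The Annals of Probability}, \textbf{29}, 577--623.
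\item Hu, A. J., Green, A., and Tibshirani, R. J. (2022), ``The Voronoigram: Minimax Estimation of Bounded Variation Functions From Scattered Data,'' arXiv:2212.14514.
\item H\"utter, J.-C., and Rigollet, P. (2016), ``Optimal Rates for Total Variation Denoising,'' in \emph{Conference on Learning Theory}; arXiv:1603.09388.
\item K\"ohler-Schindler, L., and Tassion, V. (2023), ``Crossing Probabilities for Planar Percolation,'' \emph{Duke Mathematical Journal}, \textbf{172}; arXiv:2011.04618.
\item Kovac, A., and Smith, A. D. A. C. (2009), ``Regression on a Graph,'' arXiv:0911.1928.
\item Leighton, T., and Shor, P. (1989), ``Tight Bounds for Minimax Grid Matching With Applications to the Average Case Analysis of Algorithms,'' \emph{Combinatorica}, \textbf{9}, 161--187.
\item Madrid Padilla, O. H., Sharpnack, J., Scott, J. G., and Tibshirani, R. J. (2018), ``The DFS Fused Lasso: Linear-Time Denoising Over General Graphs,'' \emph{Journal of Machine Learning Research}, \textbf{18}(176), 1--36.
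\item McCann, R. J. (1998), ``Equilibrium Shapes for Planar Crystals in an External Field,'' \emph{Communications in Mathematical Physics}, \textbf{195}, 699--723.
\item Obereder, A., Scherzer, O., and Kovac, A. (2007), ``Bivariate Density Estimation Using BV Regularisation,'' \emph{Computational Statistics and Data Analysis}, \textbf{51}, 5622--5634.
\item Rudin, L. I., Osher, S., and Fatemi, E. (1992), ``Nonlinear Total Variation Based Noise Removal Algorithms,'' \emph{Physica D}, \textbf{60}, 259--268.
\item Talagrand, M. (1995), ``Concentration of Measure and Isoperimetric Inequalities in Product Spaces,'' \emph{Publications Math\'ematiques de l'IH\'ES}, \textbf{81}, 73--205.
\item Talagrand, M. (2014), \emph{Upper and Lower Bounds for Stochastic Processes}, Berlin: Springer.
\item Zhang, T. (2026), ``Elementwise Error, Risk, and Level-Set Geometry for Two-Dimensional Total Variation Denoising,'' arXiv:2611.40270.
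\end{description}

\end{document}
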